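# A SHORT CONVERGENCE PROOF FOR A SPLITTING ALGORITHM WITH INERTIAL AND CORRECTION TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the weak convergence theorem of Kesornprom, Suantai, and Cholamjiak for solvable split variational inclusion problems in real Hilbert spaces. Their extrapolated point is a convex combination of four earlier points, so the triangle inequality and the maximum of two consecutive distances can replace their Lyapunov function. The proof allows any inertial parameters in $(-1,0]$ that stay away from $-1$, without monotonicity. We keep the original conditions on the correction and stepsize parameters. We also assume a positive lower bound on the resolvent parameters. The original proof uses this bound without stating it, and we show that the theorem is false if it is omitted.

**Keywords.** Convex combination; Correction term; Inertial method; Split variational inclusion problem; Weak convergence.

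**2020 MSC.** 47H05, 47J25, 65K10.

## 1. Introduction

Many inverse problems impose one condition on an unknown and another on its image under a linear map. Given real Hilbert spaces $H_1,H_2$, a bounded linear operator $A:H_1\to H_2$, and maximal monotone operators $B_i:H_i\to 2^{H_i}$, the split variational inclusion problem (SVIP) asks for a point of
$$\Omega=\{x\in H_1:\ 0\in B_1x,\ \ 0\in B_2(Ax)\}.$$
It contains the split feasibility problem of Censor and Elfving [5] and belongs to the class of split monotone inclusions of Moudafi [14].

In 2012, Byrne et al. [4] studied the iteration
$$x_{n+1}=J_\beta^{B_1}\big(x_n-\gamma A^*(I-J_\beta^{B_2})Ax_n\big),$$
where $J_\beta^B=(I+\beta B)^{-1}$ and the admissible stepsizes $\gamma$ depend on $\|A\|$. For the split feasibility problem, López et al. [12] avoided this dependence by computing the stepsize from the current residual. Later, Izuchukwu et al. [10] added an inertial term and two correction terms to the proximal point method.

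In 2025, Kesornprom, Suantai, and Cholamjiak [11] combined two self-adaptive steps and a resolvent step with the extrapolation
$$w_n=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1}),$$
where $\delta\in[0,1)$ and
$$\text{either }\ \alpha_n\equiv0\quad\text{or}\quad -1<d_1\le\alpha_n\le\alpha_{n+1}\le d_2<0.\tag{1.1}$$
Their main result [11, Theorem 3.4] is the weak convergence of $\{x_n\}$ to a point of $\Omega$. Their proof, the only earlier one known to us, introduces $z_n=x_n+\delta(w_{n-1}-x_n)$ and shows that, for $p\in\Omega$, the quantity
$$\|x_n-p\|^2-\Big(\alpha_{n-1}-\frac{\delta}{1-\delta}\Big)\|z_{n-1}-p\|^2-\frac{\delta\alpha_{n-1}}{1-\delta}\|z_{n-2}-p\|^2-\alpha_{n-1}(1+\alpha_{n-1})\|z_{n-1}-z_{n-2}\|^2$$
is nonincreasing. It then obtains $x_n-w_n\to0$ by cases on $\alpha_n$ and $\delta$ and invokes Opial's lemma. The existence of $\lim\|x_n-p\|$, which that lemma requires, is not verified there.

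The contributions of this paper are the following.

- We prove the theorem without the sequence $\{z_n\}$, the function above, the case analysis, or the limit $x_n-w_n\to0$. The inertial and correction terms are handled entirely in Lemma 3.3, by the triangle inequality.
- We weaken (1.1) to $\alpha_n\le0$ and $\inf_n\alpha_n>-1$.
- We make explicit the lower bound on the resolvent parameters used in [11], and we show that neither this bound nor $\inf_n\alpha_n>-1$ can be omitted.

The ideas we use have precedents. Combettes and Pennanen [7] and Combettes and Glaudin [6] studied iterations applied to averages of past iterates. Proving first that distances converge, and only then that residuals vanish, is the order followed in [6, Theorem 3.1]. There the convergence of distances comes from a hypothesis on the averaging weights [6, Algorithm 1.2(d)]. To use that theorem here, one would have to unroll the recursion for $w_n$, verify this hypothesis, and still supply a one-step estimate and identify the weak cluster points.

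Our Lemma 3.3 is a direct argument in the spirit of Copson's theorem [8] on sequences dominated by averages of their preceding terms. Taking the largest distance over a window of iterates is a familiar device for asynchronous iterations; see, e.g., [2, 9]. The principle that a vanishing decrease in distance forces a vanishing step goes back to Bruck and Reich [3], and Lemma 3.2 is a form of the usual estimate for self-adaptive steps [11, 12]. No result of these papers is assumed below.

## 2. Preliminaries and lemmas

Throughout this section $H$ is a real Hilbert space. Strong and weak convergence are written $\to$ and $\rightharpoonup$. An operator $B:H\to2^H$ is *monotone* if $\langle b-b',a-a'\rangle\ge0$ whenever $b\in Ba$ and $b'\in Ba'$. It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying this property.

Let $B$ be maximal monotone and $\beta>0$. By Minty's theorem [13], $J_\beta^B=(I+\beta B)^{-1}$ is single-valued and defined on all of $H$. By definition, the residual $r=u-J_\beta^Bu$ satisfies
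$$r/\beta\in B(u-r).\tag{2.1}$$
If $0\in Bp$, monotonicity gives $\langle r,u-r-p\rangle\ge0$, that is,
$$\|r\|^2\le\langle r,u-p\rangle.\tag{2.2}$$

The next two lemmas are classical (see [1]). We include their proofs to keep the argument self-contained.

**Lemma 2.1.** *Let $B$ be maximal monotone. If $\inf_k\beta_k>0$, $u_k\rightharpoonup u$, and $r_k:=u_k-J_{\beta_k}^Bu_k\to0$, then $0\in Bu$.*

*Proof.* Let $b\in Ba$. By (2.1), $\langle b-r_k/\beta_k,\ a-u_k+r_k\rangle\ge0$. The first factor converges strongly to $b$ and the second weakly to $a-u$, so $\langle b,a-u\rangle\ge0$. Maximality gives $0\in Bu$. □

**Lemma 2.2** (Opial [15]). *Let $\emptyset\ne S\subset H$. Suppose that $\{\|x_n-p\|\}$ converges for every $p\in S$ and that all weak sequential cluster points of $\{x_n\}$ lie in $S$. Then $\{x_n\}$ has a weak limit in $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak sequential cluster points $q,q'$ coincide. Since $q,q'\in S$,
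$$2\langle x_n,q-q'\rangle=\|x_n-q'\|^2-\|x_n-q\|^2+\|q\|^2-\|q'\|^2$$
converges. Hence $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, and $q=q'$. □

## 3. Main Results

Let $H_1,H_2,A,B_1,B_2$ be as in Section 1, with $\Omega\neq\emptyset$. Let $\delta\in[0,1)$, and let $\rho_n\in(0,2)$, $\alpha_n\in(-1,0]$, and $\beta_n>0$, for $n\ge0$, satisfy

(I) $0<\liminf\rho_n\le\limsup\rho_n<2$;

(II) $\inf_n\alpha_n>-1$;

(III) $\inf_n\beta_n>0$.

Condition (I) is that of [11], and (II) follows from (1.1). Condition (III) is not listed in [11], but it is used there just after (3.25), where resolvents are compared for a fixed $\beta$ with $0<\beta\le\beta_n$. Example 4.1 shows that it cannot be omitted.

For $u\in H_1$, put
$$R_nu=(I-J_{\beta_n}^{B_2})Au,\qquad \tau_n(u)=\frac{\rho_n\|R_nu\|^2}{\|A^*R_nu\|^2},\qquad G_nu=u-\tau_n(u)A^*R_nu.$$
If $A^*R_nu=0$, we set $\tau_n(u)=1$. Any other value would also give $G_nu=u$.

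**Algorithm 3.1** ([11]). *Starting from any $w_{-2},w_{-1},x_{-1},x_0\in H_1$, compute for $n\ge0$*
$$\begin{aligned}
w_n&=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1}),\\
y_n&=G_nw_n,\qquad v_n=G_ny_n,\qquad x_{n+1}=J_{\beta_n}^{B_1}v_n.
\end{aligned}$$

The stepsizes called $\gamma_n$ and $\lambda_n$ in [11] are $\tau_n(w_n)$ and $\tau_n(y_n)$. By (I) and $\rho_n\in(0,2)$, we can fix $\varepsilon\in(0,1]$ such that $\rho_n\ge\varepsilon$ and $2/\rho_n-1\ge\varepsilon$ for all $n$.

**Lemma 3.2.** *For every $p\in\Omega$ and $n\ge0$,*
$$\varepsilon\big(\|w_n-y_n\|^2+\|y_n-v_n\|^2+\|v_n-x_{n+1}\|^2\big)\le\|w_n-p\|^2-\|x_{n+1}-p\|^2\tag{3.1}$$
*and*
$$\varepsilon\|R_nw_n\|\le\|A\|\,\|w_n-y_n\|.\tag{3.2}$$

*Proof.* Let $u\in H_1$, $r=R_nu$, $\tau=\tau_n(u)$, and $d=u-G_nu=\tau A^*r$. Since $0\in B_2(Ap)$, (2.2) gives
$$\|r\|^2\le\langle r,Au-Ap\rangle=\langle A^*r,u-p\rangle.$$
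In particular, $A^*r=0$ forces $r=0$, so $\tau\|A^*r\|^2=\rho_n\|r\|^2$ always holds. Hence $\|d\|^2=\tau\rho_n\|r\|^2\le\rho_n\langle d,u-p\rangle$, and
$$\|u-p\|^2-\|G_nu-p\|^2=2\langle d,u-p\rangle-\|d\|^2\ge\varepsilon\|u-G_nu\|^2.\tag{3.3}$$
The same expansion, with (2.2) applied to $B_1$, gives
$$\|v_n-p\|^2-\|x_{n+1}-p\|^2\ge\|v_n-x_{n+1}\|^2.$$
Adding this to (3.3) for $u=w_n$ and for $u=y_n$ proves (3.1). Finally,
$$\rho_n\|r\|^2=\|A^*r\|\,\|d\|\le\|A\|\,\|r\|\,\|d\|,$$
and taking $u=w_n$ proves (3.2). □

**Lemma 3.3.** *For every $p\in\Omega$, the sequences $s_n=\|x_n-p\|$ and $t_n=\|w_n-p\|$ converge to the same finite limit.*

*Proof.* Collecting terms, we have
$$w_n=(1+\alpha_n)\big[(1-\delta)x_n+\delta w_{n-1}\big]+(-\alpha_n)\big[(1-\delta)x_{n-1}+\delta w_{n-2}\big].$$
This is a convex combination of four points, in which $x_n$ has weight at least
$$c:=(1-\delta)\big(1+\inf_k\alpha_k\big)\in(0,1].$$
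For $n\ge2$, put $M_n=\max\{t_{n-1},t_{n-2}\}$. By (3.1), $s_{k+1}\le t_k$ for all $k\ge0$, so all four points lie within distance $M_n$ of $p$. The triangle inequality yields
$$t_n\le cs_n+(1-c)M_n\le M_n.\tag{3.4}$$
Thus $M_{n+1}\le M_n$, and $\{M_n\}$ has a limit $M\ge0$. Using (3.4) at $n+1$ and then at $n$, we get
$$t_{n+1}\le ct_n+(1-c)M_n\le M_n-c^2(M_n-s_n).$$
By (3.4) and $c^2\le c$, the right-hand side also bounds $t_n$, and therefore it bounds $M_{n+2}$. Consequently,
$$0\le c^2(M_n-s_n)\le M_n-M_{n+2}\to0.$$
So $s_n\to M$, and $s_{n+1}\le t_n\le M_n$ gives $t_n\to M$. □

**Theorem 3.4.** *If $\Omega\ne\emptyset$ and (I)–(III) hold, then the iterates $x_n$ of Algorithm 3.1 have a weak limit, and this limit belongs to $\Omega$.*

*Proof.* Fix $p\in\Omega$. By Lemma 3.3, the right-hand side of (3.1) tends to $0$. Hence (3.1) and (3.2) give
$$w_n-x_{n+1}\to0,\qquad (I-J_{\beta_n}^{B_1})v_n=v_n-x_{n+1}\to0,\qquad (I-J_{\beta_n}^{B_2})Aw_n\to0.$$
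Suppose that $x_{n_k+1}\rightharpoonup q$. Then $v_{n_k}\rightharpoonup q$ and, since $A$ is bounded and linear, $Aw_{n_k}\rightharpoonup Aq$. By (III) and Lemma 2.1, $0\in B_1q$ and $0\in B_2(Aq)$, so $q\in\Omega$. Lemmas 3.3 and 2.2 now give the conclusion. □

**Remark 3.5.** The experiments in [11, Section 4] use $\alpha_n=-\frac1{10(n+1)}$. This sequence is nonzero and tends to $0$, so it violates (1.1). It does satisfy (II).

## 4. Examples

We show that neither (III) nor (II) can be deleted from Theorem 3.4. In both examples, $H_1=H_2=\mathbb R$, $A=I$, $\delta=0$, $\rho_n=1$, $x_{-1}=0$, and $x_0=1$.

**Example 4.1.** Let $B_1=B_2=I$, $\alpha_n=0$, and $\beta_n=2^{-n}$. Then $\Omega=\{0\}$, and all the hypotheses printed in [11] hold. Here $w_n=x_n$ and $G_nu=J_{\beta_n}^{B_1}u=u/(1+\beta_n)$, so
$$x_{n+1}=\prod_{k=0}^n(1+2^{-k})^{-3}\ge e^{-6}.$$
Thus $\{x_n\}$ does not converge to the solution. Positivity of the $\beta_n$ alone is therefore not enough.

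**Example 4.2.** Let $B_1=B_2=0$, $\beta_n=1$, and $\alpha_n=-\exp(-2^{-n})\in(-1,0)$. Then $\Omega=\mathbb R$ and $x_{n+1}=w_n=x_n+\alpha_n(x_n-x_{n-1})$. Hence
$$|x_{n+1}-x_n|=\prod_{k=0}^n|\alpha_k|\ge e^{-2},$$
and $\{x_n\}$ diverges, although (I) and (III) hold.

## 5. Application to the split feasibility problem

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. Their normal cone operators $N_C$ and $N_Q$ are maximal monotone, with zero sets $C$ and $Q$. For every $\beta>0$, their resolvents are the metric projections $P_C$ and $P_Q$ (see [1]). Replacing $J_{\beta_n}^{B_1}$ by $P_C$ and $J_{\beta_n}^{B_2}$ by $P_Q$ in Algorithm 3.1 gives [11, Algorithm 5.1].

**Corollary 5.1.** *Suppose that $C\cap A^{-1}(Q)\ne\emptyset$, that $\delta\in[0,1)$, and that $\rho_n\in(0,2)$ and $\alpha_n\in(-1,0]$ satisfy (I) and (II). Then the iterates $x_n$ of this projection algorithm converge weakly to a point of $C\cap A^{-1}(Q)$.*

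*Proof.* Apply Theorem 3.4 with $B_1=N_C$, $B_2=N_Q$, and $\beta_n=1$. □

## 6. Conclusions

For $\alpha_n\in(-1,0]$ and $\delta\in[0,1)$, the inertial and correction terms of [11] amount to averaging four earlier points. For a solvable SVIP under (I)–(III), weak convergence then follows from one standard estimate and the monotonicity of the larger of two consecutive distances to a solution. The argument covers all inertial parameters admitted in [11], as well as nonmonotone and vanishing ones that satisfy (II).
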